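# Pooling Sources without Cluster Labels in Group-Robust Markov Decision Processes

Claude

*Autonomous unpublished manuscript*

**Abstract.** In a group-robust Markov decision process, pooling similar sources improves offline learning, but the existing guarantee requires the clusters to be given. We ask how much of the improvement survives when the cluster labels are unknown and the clusters may be arbitrarily close. Suppose that $K$ sources, each with $n$ trajectories of length $H$, form at most $M$ homogeneous clusters of size at least $L$. For fixed $M$, feature dimension and coverage constant, and $n$ above a polynomial threshold, we determine the minimax robust suboptimality in $(n,H,K,L)$ up to constant factors. For bounded $H$, pooling yields a polynomial gain only when $L$ is polynomially larger than $\sqrt K$. A long horizon can replace the labels. For $M\ge3$, the known-label rate $H^2/\sqrt{nL}$ is attainable exactly when $H\gtrsim L\log(eK/L)$. For two clusters of comparable size, the threshold is $H\gtrsim K^{1/3}$. The optimal procedure estimates the set of Bellman coefficient sequences over all stages at once and does not need to recover the labels.

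## 1 Introduction

Clinical data networks often contain many hospitals, each contributing a modest number of patient trajectories. Xu et al. (2026) propose learning a common policy from such data with a group-linear distributionally robust Markov decision process (DRMDP), whose Bellman backup takes the worst source in each feature coordinate. Their algorithm, GR-PEVI, has suboptimality $\widetilde O(H^2/\sqrt n)$ when each source has $n$ trajectories. If the sources form known homogeneous clusters of size at least $L$, pooling improves this to $\widetilde O(H^2/\sqrt{nL})$. They leave the identification of clusters to future work.

Clusters cannot be identified unless they are separated. However, the robust objective depends only on *which* models occur among the sources, and not on which source has which model. This suggests a different question: **can the gain from pooling be obtained without learning the clusters?**

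There are two obstacles. First, the objective gives full weight to a small unfavorable cluster, which may be hidden in the noise of the other sources. Second, the same partition applies at every stage, so all stages carry information about it. Value iteration treats one stage at a time, and its regression targets depend on the estimates from later stages.

We answer the question with matching upper and lower bounds. Define

$$
\mathcal E_1(D)^2=\frac DL,\qquad 
\mathcal E_m(D)^2=\frac DL+\log\Big\{1+\frac{\sqrt{DK}}{L}+\Big(\frac K{L^2}\Big)^{\frac1{2m-1}}\Big\}\quad(m\ge2),
$$

and write $\mathcal E_m=\mathcal E_m(H)$. With at most $M\ge2$ unlabeled clusters, the minimax robust suboptimality is of order

$$
\frac{H\,\mathcal E_M+H^{3/2}\,\mathcal E_{M-1}}{\sqrt n}. \tag{1}
$$

The two terms come from the feature-wise uncertainty set. If all sources are nearly identical, all $M$ clusters can be confused, but the robust value function has total variance $O(H^2)$ along a logged trajectory. If two sources differ visibly, the adversary can combine their components into an absorbing failure state that neither source has. The total variance can then be of order $H^3$, but at most $M-1$ clusters can be confused with one another.

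### 1.1 Related Work

The closest work is Xu et al. (2026), whose Corollaries 4 and 5 give the two bounds quoted above. Their uncertainty set is rectangular in the sense of Goyal and Grand-Clément (2023). Minimax analyses such as Liu and Xu (2024) concern neighborhoods of a single nominal model. To our knowledge, no earlier work gives a pooling guarantee or a lower bound for the group-robust objective with unknown clusters.

Methods for clustering tasks or trajectories generally assume separation (Brunskill and Li, 2013; Kausik et al., 2023; Chen et al., 2024). Kwon et al. (2023) avoid separation by matching moments, but optimize an average over latent models. Hanneke and Kpotufe (2022) and Hanneke and Xu (2026) prove limits on adaptation in multitask classification.

The exponents in $\mathcal E_m$ have precedents in mixture estimation. From $K$ observations, the mixing distribution of an $m$-component Gaussian location mixture can be estimated at Wasserstein rate $K^{-1/(4m-2)}$ on the line (Heinrich and Kahn, 2018; Wu and Yang, 2020). In dimension $D$, an additional term $(D/K)^{1/4}$ appears (Doss et al., 2023). Le et al. (2026) give local refinements. Converting a Wasserstein bound into a bound on the support costs a factor $K/L$ (Wu and Yang, 2020, Lemma 2). Proposition 1 reduces this factor to $(K/L)^{1/(2m-1)}$ and $(K/L)^{1/2}$ in the two terms. It also allows unbounded means and unknown, source-specific noise distributions. The boundary $L\asymp\sqrt K$ is familiar from sparse detection (Baraud, 2002; Donoho and Jin, 2004). Carpentier et al. (2021) estimate the smallest of many scalar means when the larger means are unrestricted.

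We borrow several techniques:

- Products of independent observations estimate moments, as in Rabani et al. (2014).
- Directional medians follow Lugosi and Mendelson (2019), and the overlap argument in Lemma S1 is in the spirit of Steinhardt et al. (2018).
- The reduction to a low-dimensional subspace adapts Doss et al. (2023) to the $\ell_1$ norm.
- Reference value functions and total variance arguments come from Sidford et al. (2018) and Azar et al. (2013).

Section 2 presents the model and the algorithm. Section 3 states the upper and lower bounds, and Section 4 derives the value of the labels. Section 5 discusses limitations. All proofs are in the Supplementary Material.

## 2 Model and Method

### 2.1 Clustered Linear MDPs and Offline Data

Fix $d$, $M\ge2$, $\kappa>0$ and $\xi\in(0,1/10]$. The constants $c,C$, and those implicit in $\lesssim$ and $\asymp$, depend only on these four quantities. Minima of vectors are coordinate-wise, and $\ell=\log(2nKH)$.

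The $K$ sources share a measurable state space, a compact metric action space and a known measurable feature map $\phi$ that is continuous in the action. The features lie in a probability simplex with at most $d$ coordinates. At stage $h\in[H]$, source $k$ has transition kernel and mean reward

$$
P_h^k(\cdot\mid s,a)=\sum_i\phi_i(s,a)\mu_{h,i}^k(\cdot),\qquad r_h^k(s,a)=\phi(s,a)^\top\theta_h^k .
$$

Each $\mu_{h,i}^k$ is a probability measure. The coefficients $\theta_{h,i}^k$ and the observed rewards lie in $[0,1]$.

**Assumption 1 (Unlabeled clusters).** There is an unknown partition of $[K]$ into at most $M$ clusters, each of size at least $L$, such that sources in the same cluster have the same $(\theta,\mu)$.

**Assumption 2 (Coverage).** Each source supplies $n$ trajectories from its MDP, and all trajectories are independent. Each satisfies $\mathbb E[\phi(s_h,a_h)\phi(s_h,a_h)^\top]\succeq\kappa I$ for every $h$.

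Behavior policies and initial distributions are unknown and may differ even within a cluster. For $n\ge C\ell$, Assumption 2 implies the coverage conditions of Xu et al. (2026) with high probability.

### 2.2 Robust Formulation and Learning Objective

For each stage $h$ and coordinate $i$, an adversary chooses a mixture of the pairs $(\theta_{h,i}^k,\mu_{h,i}^k)$, $k\in[K]$. Let $V_h^\pi$ and $Q_h^\pi$ be the worst-case value functions of a Markov policy $\pi$. Put $\nu_h^k(V)=(\theta_{h,i}^k+\int V\,d\mu_{h,i}^k)_i$. Xu et al. (2026, Proposition 1) show that

$$
Q_h^\pi(s,a)=\phi(s,a)^\top\min_k\nu_h^k(V_{h+1}^\pi),\qquad V_h^\pi(s)=\mathbb E_{a\sim\pi_h(\cdot\mid s)}Q_h^\pi(s,a),\qquad V^\pi_{H+1}=0. \tag{2}
$$

For $w\in[0,H]^d$, define $V_w(s)=\max_a\phi(s,a)^\top w$. Let $T_h^k(w)=\nu_h^k(V_w)$ for $h<H$, and let $T_H^k\equiv\theta_H^k$. By their Section S1.2, the optimal robust value is $V_h^\star=V_{w_h^\star}$, where $w_h^\star=\min_kT_h^k(w_{h+1}^\star)$ and $w_{H+1}^\star=0$.

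Let $\operatorname{SubOpt}(\pi)=\sup_s\{V_1^\star(s)-V_1^\pi(s)\}$. The minimax risk $\mathfrak R$ is the infimum of all $r$ for which some procedure achieves $\operatorname{SubOpt}(\hat\pi)\le r$ with probability at least $1-\xi$ on every instance satisfying Assumptions 1 and 2. Procedures may be randomized and may use $M$, $L$ and $\kappa$. The risk $\mathfrak R^{\rm lab}$ is defined in the same way for procedures that are also given the partition.

### 2.3 Algorithm

Once the continuation values are fixed, source $k$ is summarized by a vector $x_k\in\mathbb R^{dH}$ containing its Bellman coefficients at all stages. The robust backups depend only on the set of these vectors. We estimate this set in the Hausdorff distance induced by $\|\cdot\|_1$, denoted by $\operatorname{Haus}$.

**Definition 1 (Batched sample).** Consider at most $K$ vectors $x_k\in\mathbb R^D$ whose set of values $\Theta$ has at most $m$ points, each taken at least $L$ times. A *$B$-batch sample with noise level $\sigma$* consists of independent vectors $X_{k,b}$, $b\in[B]$, such that

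$$
\mathbb EX_{k,b}=x_k,\qquad \operatorname{Var}\langle u,X_{k,b}\rangle\le B\sigma^2\quad\text{whenever }\|u\|_\infty\le1 .
$$

The factor $B$ is the cost of splitting a dataset into $B$ parts.

**Proposition 1 (Support estimation).** *Let $m\le M$. There are an integer $B\le C(D+\log K)$ and an estimator $\hat\Theta$ with at most $m$ points, both depending only on $(D,K,L,m,\sigma,\xi)$, such that every $B$-batch sample with noise level $\sigma$ gives*

$$
\operatorname{Haus}(\hat\Theta,\Theta)\le C\sigma\,\mathcal E_m(D)\qquad\text{with probability at least }1-\xi .
$$

To decide whether two sources differ visibly, we use the following norm on families $F=(F_h)_h$ of bounded maps from $[0,H]^d$ to $\mathbb R^d$:

$$
\|F\|_*=\max_h\max\Big\{\|F_h(0)\|_\infty,\ \sup_{w,w'}\frac{\|F_h(w)-F_h(w')\|_\infty}{\|w-w'\|_\infty+1/n}\Big\}.
$$

Note that $\|F_h(w)\|_\infty\le3H\|F\|_*$. Let $\operatorname{clip}_h$ clip each coordinate to $[0,H-h+1]$. Set $\eta=C_0\sqrt{\ell/n}$ for a sufficiently large constant $C_0$.

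**Algorithm 1: Label-Free Group-Robust Value Iteration**

**(A) Pilot estimation and grouping.** Use the first $\lfloor n/2\rfloor$ trajectories of each source.

1. Let $\hat T_h^k(w)$ be the least-squares coefficient of $r_h+V_w(s_{h+1})$ on $\phi(s_h,a_h)$. At $h=H$, omit the continuation value.
2. Set $w_{H+1}^0=0$ and $w_h^0=\operatorname{clip}_h\min_k\hat T_h^k(w_{h+1}^0)$ for $h=H,\dots,1$.
3. Join $k$ and $k'$ if $\|\hat T^k-\hat T^{k'}\|_*\le2\eta$. Call the connected components *groups*, and choose one source $k_g$ from each group $g$.

**(B) Support estimation over all stages.** Use the remaining trajectories.

4. Set $(m,v)=(M,6H^2)$ if there is one group, and $(m,v)=(M-1,H^3)$ otherwise. Put $\sigma^2=16dv/(\kappa^2n)$.
5. Take $B$ from Proposition 1 with $D=dH$ and failure probability $\xi/(3M)$. Form $B$ batches of $\lfloor n/(2B)\rfloor$ trajectories per source. In each batch, estimate $x_k=(T_h^k(w_{h+1}^0))_{h\in[H]}$ by least squares.
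6. Apply Proposition 1 within each group $g$. Let $(\hat y_h^g)_{h\in[H]}$ be the coordinate-wise minimum of the estimated set.

**(C) Corrected backward pass.**

7. Set $\hat w_{H+1}=0$ and, for $h=H,\dots,1$,
$$
\hat w_h=\operatorname{clip}_h\min_g\big\{\hat y_h^g+\hat T_h^{k_g}(\hat w_{h+1})-\hat T_h^{k_g}(w_{h+1}^0)\big\}.
$$
8. Return a measurable greedy policy $\hat\pi_h(s)\in\arg\max_a\phi(s,a)^\top\hat w_h$.

A group may contain several clusters. Its sources are close enough to share the correction in step 7, while step 6 accounts for their differences to first order.

## 3 Theory

### 3.1 Decomposition of Suboptimality

The next lemma explains the use of the $\ell_1$ norm in Proposition 1.

**Lemma 2 (Residual bound).** *Let $w_h\in[0,H]^d$ for $h\in[H]$, let $w_{H+1}=0$, and put*

$$
E(w)=\sum_{h=1}^H\big\|w_h-\min_kT_h^k(w_{h+1})\big\|_\infty .
$$

*Then $\max_h\|w_h-w_h^\star\|_\infty\le E(w)$, and the greedy policy has suboptimality at most $2E(w)$.*

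### 3.2 Suboptimality Upper Bound

**Theorem 3 (Upper bound).** *Suppose that Assumptions 1 and 2 hold and $n\ge CH^2\ell^2$. With probability at least $1-\xi$, Algorithm 1 satisfies*

$$
\operatorname{SubOpt}(\hat\pi)\le C\Big\{\frac{H\mathcal E_M+H^{3/2}\mathcal E_{M-1}}{\sqrt n}+\frac{H^3\ell}{n}\Big\}.
$$

Since $\mathcal E_m^2\lesssim H/L+\log(eK/L)$, the leading term is at most a constant times

$$
\frac{H^2}{\sqrt n}\sqrt{\frac1L+\frac{\log(eK/L)}H}. \tag{3}
$$

Compared with the GR-PEVI bound, unlabeled clusters therefore multiply the effective sample size by at least $\min\{L,H\}$, up to a constant.

### 3.3 Suboptimality Lower Bound

**Theorem 4 (Lower bound).** *Let $d\ge4$, $\kappa\le1/100$, $H\ge2$, $K\ge CL$ and $n\ge CH^2\ell^2$. For every procedure, there is an instance with two states and three actions that satisfies Assumptions 1 and 2 and on which, with probability greater than $1/10$,*

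$$
\operatorname{SubOpt}(\hat\pi)\ge c\,\frac{H\mathcal E_M+H^{3/2}\mathcal E_{M-1}}{\sqrt n}.
$$

*For procedures that are given the partition, the same holds with the bound $cH^2/\sqrt{nL}$.*

**Corollary 5 (Minimax rates).** *Under the conditions of Theorem 4, if $n\ge CH^4K^{1/(2M-1)}\ell^2$, then*

$$
\mathfrak R\asymp\frac{H\mathcal E_M+H^{3/2}\mathcal E_{M-1}}{\sqrt n},\qquad \mathfrak R^{\rm lab}\asymp\frac{H^2}{\sqrt{nL}} .
$$

The sample-size condition allows many more sources than trajectories per source.

## 4 The Value of Cluster Labels

**Corollary 6 (When labels matter).** *Along any sequence of parameters satisfying the conditions of Corollary 5, the following hold.*

*(a) If $M\ge3$, then $\mathfrak R\asymp\mathfrak R^{\rm lab}$ if and only if $H\gtrsim L\log(eK/L)$.*

*(b) If $M=2$ and $L\asymp K$, then $\sqrt n\,\mathfrak R\asymp HK^{-1/6}+H^2K^{-1/2}$. Thus $\mathfrak R\asymp\mathfrak R^{\rm lab}$ if and only if $H\gtrsim K^{1/3}$.*

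*(c) If $M\ge3$ and $L\asymp K$, then*

$$
\sqrt n\,\mathfrak R\asymp HK^{-\frac1{4M-2}}+H^{3/2}K^{-\frac1{4M-6}}+H^{7/4}K^{-1/4}+H^2K^{-1/2}.
$$

*(d) If $H$ is bounded, then $n\mathfrak R^2\asymp\log\{1+(K/L^2)^{1/(2M-1)}\}$.*

For example, take $L=K^{0.49}$ and bounded $H$. By part (d), the rate is $\sqrt{\log K/n}$, which is also the rate when $L=1$. Knowing the labels would give $K^{-0.245}/\sqrt n$.

Each of the four terms in part (c) dominates for some horizon. Table 1 shows the case of three clusters.

**Table 1.** Order of $\sqrt n\,\mathfrak R$ for $M=3$ and $L\asymp K$. With labels, the order is always $H^2K^{-1/2}$.

| $H\le K^{2/15}$ | $K^{2/15}\le H\le K^{1/3}$ | $K^{1/3}\le H\le K$ | $H\ge K$ |
|---|---|---|---|
| $HK^{-1/10}$ | $H^{3/2}K^{-1/6}$ | $H^{7/4}K^{-1/4}$ | $H^2K^{-1/2}$ |

## 5 Discussion

Formula (1) determines how much pooling can achieve in a group-linear DRMDP when the clusters are neither labeled nor separated. For short horizons, labels can improve the rate by a power of the number of sources. For long horizons, the structure shared across stages makes them unnecessary.

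The results are information-theoretic. The support estimator uses exhaustive searches, and we do not claim polynomial running time or optimal dependence on $d$, $M$, $\kappa$ and $\xi$. The upper bound also uses exactly homogeneous clusters and full feature coverage, whereas Xu et al. (2026) allow approximate clusters and partial coverage. Our lower bound applies to their larger class. Extending the upper bound to that class, and adapting to unknown $M$ and $L$, remain open.

---

# Supplementary Material

## S1 Proofs

### S1.1 Proof of Proposition 1

We work in the setting of Definition 1. Every estimator below has at most $m$ points and returns $\{0\}$ if its defining constraints are infeasible. Write

$$
\psi(\rho)^2=\log\big(1+\rho^{1/(2m-1)}\big).
$$

**Lemma S1 (Median estimator).** *With $B\le C\{D/L+\log(eK/L)\}$ batches, one can achieve Hausdorff error at most $8\sqrt B\sigma$ with probability at least $1-\xi$.*

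*Proof.* Put $l=\lceil L/(2m)\rceil$. Let $B$ be the smallest odd integer that is at least $\{D+\log_2(1/\xi)\}/l+\log_2(eK/l)$.

A candidate is a list $(x_k')$ with at most $m$ values, each taken at least $L$ times. Call $k$ *bad* for $u\in\{\pm1\}^D$ if

$$
|\operatorname{median}_b\langle u,X_{k,b}\rangle-\langle u,x_k'\rangle|>4\sqrt B\sigma .
$$

Accept a candidate if every $u$ has fewer than $l$ bad indices, and return the values of any accepted candidate.

For the true list, Chebyshev's inequality shows that each index is bad for a given $u$ with probability at most $2^B16^{-B/2}=2^{-B}$. The true list is therefore rejected with probability at most $2^D(eK/l)^l2^{-Bl}\le\xi$.

Now take two accepted lists. Each value $x$ of one list shares at least $L/m>2(l-1)$ indices with some value $x'$ of the other. For $u=\operatorname{sign}(x-x')$, one of these indices is bad for neither list. Hence $\|x-x'\|_1\le8\sqrt B\sigma$. ∎

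The next lemma gives a polynomial that distinguishes two supports. It has zeros of high order at distant points, which suppress the noise from those points. For $p(x)=\prod_{b=1}^q(x-t_b)$, define $\bar p(x)=\prod_{b=1}^q(1+|x-t_b|)$.

**Lemma S2 (Separating polynomial).** *Let $\Theta,\Theta'\subset\mathbb R$ be nonempty sets with at most $m$ points. Suppose that $x_0\in\Theta$ and $\delta=\operatorname{dist}(x_0,\Theta')>0$. There are a set $I\subset\Theta\setminus\Theta'$ containing $x_0$ and a monic real-rooted polynomial $p$ of degree at most $4^m$ with the following properties. The polynomial has constant nonzero sign on $I$ and vanishes on $Z=(\Theta\cup\Theta')\setminus I$. Moreover, with $\omega=C(1+1/\delta)^{2m-1}$,*

$$
\bar p(x)\le\omega|p(x)|\quad(x\in I),\qquad \bar p(y)\le\frac{\omega\,|p(x_0)|}{1+\delta}\quad(y\in Z).
$$

*Proof.* Let $I$ consist of the points reachable from $x_0$ within $\Theta$ by steps shorter than $\delta/m$. Every point of $I$ is within $(m-1)\delta/m$ of $x_0$. Hence $\operatorname{dist}(I,Z)\ge\delta/m$, and $Z$ does not meet the convex hull of $I$.

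List $Z$ as $y_1,y_2,\dots$, with at most $2m-1$ terms, so that $R_j=|y_j-x_0|$ is nondecreasing. Set $e_j=1$ if $R_j\le1$, and $e_j=2^{j-1}$ otherwise. Take $p(x)=\prod_j(x-y_j)^{e_j}$. The claims about degree, sign and zeros follow.

For $x\in I$, we have $R_j\le m|x-y_j|$. Thus

$$
\frac{\bar p(x)}{|p(x)|}\le\prod_j(1+m/R_j)^{e_j}\le C(1+1/\delta)^{2m-1}.
$$

For the second bound, let $\bar R_i=\max(R_i,1)$. The quantity $1+|y_j-y_i|$ is at most $3\bar R_i$ when $i>j$, and at most $3\bar R_i\bar R_j$ when $i<j$. Therefore

$$
\frac{\bar p(y_j)}{|p(x_0)|}\le C\prod_{i\ne j}\Big(\frac{\bar R_i}{R_i}\Big)^{e_i}\cdot\frac{\bar R_j^{\sum_{i<j}e_i}}{R_j^{e_j}} .
$$

Each factor in the product is at most $1+m/\delta$. The last fraction is at most $1/R_j\le m/\delta$, because $\sum_{i<j}e_i\le e_j-1$ whenever $R_j>1$. Finally, use $1/\delta=(1+1/\delta)/(1+\delta)$. ∎

**Lemma S3 (One dimension).** *Let $D=1$ and $\rho=K/L^2$. With $B\le C\log(2+\rho)$ batches, one can achieve Hausdorff error at most $C\sigma\psi(\rho)$ with probability at least $1-\xi$.*

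*Proof.* Take $B=4^mJ$, where $J\ge1$ is chosen below. Rescale so that $\sqrt B\sigma=1$. Let $K_x$ be the multiplicity of $x\in\Theta$. For nonempty $S\subset[B]$, put

$$
Z_{x,S}=\sum_{k:\,x_k=x}\ \prod_{b\in S}(X_{k,b}-x).
$$

By independence, $\mathbb EZ_{x,S}^2\le K_x$. So with probability at least $1-\xi$, we have $|Z_{x,S}|\le A\sqrt{K_x}$ for all $x$ and $S$, where $A^2=m2^B/\xi$. On this event, expanding the product gives

$$
\Big|\sum_k\prod_{b\le q}(X_{k,b}-t_b)-\sum_{x\in\Theta}K_xp(x)\Big|\le A\sum_{x\in\Theta}\sqrt{K_x}\,\bar p(x) \tag{S1}
$$

for every $p=\prod_{b\le q}(\cdot-t_b)$ with $q\le B$. Return any set of at most $m$ points that satisfies (S1) for all such $p$, with some multiplicities in $[L,K]$.

Suppose that two such sets have Hausdorff distance $\delta>0$. By symmetry, we may apply Lemma S2 to them. Let $W=\sum_{x\in I}K_x|p(x)|^J$, so that $W\ge L|p(x_0)|^J$. Subtracting the two versions of (S1) for the polynomial $p^J$ gives

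$$
W\le A\omega^J\big\{L^{-1/2}+2m\sqrt\rho\,(1+\delta)^{-J}\big\}W .
$$

Thus, for a constant $C_1\ge1$,

$$
1\le C_1^J(1+1/\delta)^{(2m-1)J}\big\{L^{-1/2}+\sqrt\rho\,(1+\delta)^{-J}\big\}. \tag{S2}
$$

Put $C_2=2^{2m-1}C_1$. If $2C_2\sqrt\rho\le1$, choose $J=1$. Since $L^{-1/2}\le\sqrt\rho$, (S2) gives $1+1/\delta\ge(2C_1\sqrt\rho)^{-1/(2m-1)}\ge2$. Hence $\delta\lesssim\rho^{1/(4m-2)}\asymp\psi(\rho)$.

Otherwise, choose $J=\lceil\log(2+\rho)\rceil\asymp\psi(\rho)^2$. There are two cases.

- If $L\ge4C_2^{2J}$, then (S2) forces either $\delta<1$ or $1+\delta\le C_2(2\sqrt\rho)^{1/J}\le C$. In the original units, the error is at most $C\sigma\sqrt J$.
- If $L<4C_2^{2J}$, then $\log(eK)=\log(e\rho L^2)\lesssim J$. We use Lemma S1 instead, which again gives error at most $C\sigma\sqrt J$. ∎

**Lemma S4 (Coarse estimator).** *Let $\varrho=DK/L^2$. With $B\le C\{D/L+\log(2+\varrho)\}$ batches, one can achieve Hausdorff error at most $C\sigma\{\sqrt{D/L}+\psi(\varrho)\}$ with probability at least $1-\xi$.*

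*Proof.* Let $N=\lceil C_3D\rceil$ for a large constant $C_3$. If $L<100mN/\xi$, then $K/L\lesssim\varrho$, and Lemma S1 suffices.

Otherwise, assign the indices independently and uniformly to $N$ blocks. Call a block *regular* if it has at most $2K/N$ indices and contains every value at least $L/(2N)$ times. By Chebyshev's inequality, a block is irregular with probability at most $5mN/L\le\xi/20$. By Markov's inequality, at least $0.9N$ blocks are regular with probability at least $1-\xi/2$. Condition on such an assignment.

Consider the directions

$$
\mathcal N=\Big\{\sum_{j=1}^m3^{-j}u_j:\ u_j\in\{\pm1\}^D\Big\}\subset[-1,1]^D .
$$

For any $z_1,\dots,z_m$, some $u\in\mathcal N$ satisfies

$$
|\langle u,z_j\rangle|\ge\tfrac12\,3^{-m}\|z_j\|_1\quad\text{for all }j. \tag{S3}
$$

Indeed, choose $u_j=\pm\operatorname{sign}(z_j)$ successively so that $|\langle\sum_{i\le j}3^{-i}u_i,z_j\rangle|\ge3^{-j}\|z_j\|_1$. The later terms contribute at most half of this lower bound.

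For each $u\in\mathcal N$ and each block, apply Lemma S3 to the variables $\langle u,X_{k,b}\rangle$. Use size parameters $(\lfloor2K/N\rfloor,\lceil L/(2N)\rceil)$ and failure probability $1/100$. On the regular blocks, these estimates are independent, and each is within $r=C\sigma\psi(\varrho)$ of $\langle u,\Theta\rangle$ with probability at least $0.99$.

Apply Hoeffding's inequality and a union bound over the at most $2^{mD}$ directions. For large $C_3$, with probability at least $1-\xi/2$, every $u$ has at least $0.8N$ block estimates within $r$ of $\langle u,\Theta\rangle$. Return any set $\hat\Theta$ of at most $m$ points with this property.

For each $u$, some block estimate is within $r$ of both $\langle u,\Theta\rangle$ and $\langle u,\hat\Theta\rangle$. Apply (S3) to the differences between one point of either set and all points of the other. This gives $\operatorname{Haus}(\hat\Theta,\Theta)\le4\cdot3^mr$. ∎

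*Proof of Proposition 1.* If $m=1$, take $B=1$ and return the sample mean. Averaging the variance bound over random sign vectors gives $\mathbb E\|X_{k,1}-x_k\|_2^2\le\sigma^2$. The expected $\ell_1$ error is therefore at most $\sigma\sqrt{D/L}$, and Markov's inequality applies.

If $m\ge2$ and $\varrho\ge1$, then $\psi(\varrho)^2\le\log(1+\sqrt\varrho)$, and Lemma S4 suffices.

It remains to treat $m\ge2$ and $\varrho<1$. Here $D/L\le\varrho<1$. Rescale so that $\sigma=1$. Each of the following three steps uses a bounded number of fresh batches and fails with probability at most $\xi/3$.

*Step 1: localization.* Apply Lemma S4, and let $U_0$ be the span of its output. Every point of $\Theta$ is within $C$ of $U_0$. Hence $|\langle u,x_k\rangle|\le C$ for all $u$ in

$$
\mathcal B=\{u\in U_0^\perp:\ \|u\|_\infty\le1\}.
$$

*Step 2: subspace estimation.* Take a $1/4$-net of $\mathcal B$ in $\|\cdot\|_\infty$ with at most $9^D$ points. For $u,u'$ in the net, the product $\langle u,X_{k,1}\rangle\langle u',X_{k,2}\rangle$ has mean $\langle u,x_k\rangle\langle u',x_k\rangle$ and bounded second moment. Clip it at $\pm\sqrt{K/D}$ and sum over $k$ to obtain $\hat\Gamma(u,u')$.

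The total clipping bias is $O(\sqrt{KD})$. By Bernstein's inequality and a union bound, simultaneously on the net,

$$
\Big|\hat\Gamma(u,u')-\sum_{x\in\Theta}K_x\langle u,x\rangle\langle u',x\rangle\Big|\le C\sqrt{KD}.
$$

Choose $y_1,\dots,y_m$ such that $\sum_j\langle u,y_j\rangle\langle u',y_j\rangle$ satisfies the same inequalities. The vectors $\sqrt{K_x}\,x$ show that this is possible.

The supremum of a bilinear form on $\mathcal B\times\mathcal B$ is at most twice its maximum on the net. The two forms therefore differ by $O(\sqrt{KD})$ throughout $\mathcal B\times\mathcal B$. Let $U=U_0+\operatorname{span}(y_1,\dots,y_m)$. For $u\in U^\perp$ with $\|u\|_\infty\le1$ and $x\in\Theta$, we obtain $L\langle u,x\rangle^2\le C\sqrt{KD}$. By duality,

$$
\operatorname{dist}_1(x,U)\le C\varrho^{1/4}\qquad(x\in\Theta).
$$

*Step 3: estimation in the subspace.* Let $q=\dim U\le2m$. Auerbach's lemma and the Hahn–Banach theorem give a basis $f_1,\dots,f_q$ of $U$ and vectors $u_1,\dots,u_q$ with $\|f_i\|_1=\|u_i\|_\infty=1$ and $\langle u_i,f_j\rangle=\mathbf 1\{i=j\}$.

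Put $Rx=(\langle u_i,x\rangle)_i$ and $Fy=\sum_iy_if_i$. Their $\ell_1$ operator norms are at most $q$ and $1$, and $FR$ fixes $U$. Hence $\|x-FRx\|_1\le(1+q)\operatorname{dist}_1(x,U)$.

Apply Lemma S4 in dimension $q$ to the vectors $RX_{k,b}$, and map its output back by $F$. The total error is at most

$$
C\{\varrho^{1/4}+L^{-1/2}+\psi(2mK/L^2)\}\le C\mathcal E_m(D). \qquad∎
$$

### S1.2 Proof of Lemma 2

The maps $V\mapsto\min_k\nu_h^k(V)$ and $w\mapsto V_w$ are 1-Lipschitz in the supremum norm. Backward induction gives $\|w_h-w_h^\star\|_\infty\le E(w)$.

For the greedy policy $\pi$, let $w_h^\pi=\min_k\nu_h^k(V_{h+1}^\pi)$. By (2),

$$
V_h^\pi(s)-V_{w_h}(s)=\phi(s,\pi_h(s))^\top(w_h^\pi-w_h).
$$

The same induction gives $\|w_h^\pi-w_h\|_\infty\le E(w)$. Thus $V_1^\star$ and $V_1^\pi$ are both within $E(w)$ of $V_{w_1}$. ∎

### S1.3 Proof of Theorem 3

The condition on $n$ ensures that $15MH\eta\le1$. Let $\Lambda$ be the stage-$h$ Gram matrix of any fixed set of $n'$ trajectories. The matrix Chernoff inequality (Tropp, 2012) gives

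$$
\mathbb P\{\Lambda\succeq\kappa n'I/2\}\ge1-de^{-\kappa n'/8}. \tag{S4}
$$

**Lemma S5 (Pilot accuracy).** *With probability at least $1-\xi/3$, we have $\|\hat T^k-T^k\|_*\le\eta$ for every $k$.*

*Proof.* Fix $k$ and $h$, and condition on stage-$h$ state–action pairs satisfying the event in (S4). The $i$th coordinate of $(\hat T_h^k-T_h^k)(w)$ is

$$
\sum_\tau a_\tau\{r_\tau+V_w(s'_\tau)-\phi_\tau^\top T_h^k(w)\},\qquad a_\tau=(\Lambda^{-1}\phi_\tau)_i .
$$

The summands are independent and centered, and $\sum_\tau a_\tau^2=(\Lambda^{-1})_{ii}\le C/n$.

Apply Hoeffding's inequality at $w=0$ and to the increments between all pairs $w,w'$ in a grid of mesh $n^{-2}$. A union bound over the grid and over $k,h,i$ gives the bounds $C\sqrt{\ell/n}$ and $C\sqrt{\ell/n}\,\|w-w'\|_\infty$, respectively. Since $\sum_\tau|a_\tau|\le C$, rounding to the grid costs $O(n^{-2})\le\eta/(2n)$. ∎

Condition from now on on pilot data satisfying Lemma S5. Sources in the same cluster are joined, so each group is a union of clusters. If there are several groups, each contains at most $M-1$ clusters.

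Joined sources satisfy $\|T^k-T^{k'}\|_*\le4\eta$. Two clusters in the same group are connected by at most $M-1$ such links. Hence, for $k,k'\in g$,

$$
\|T^k-T^{k'}\|_*\le4M\eta,\qquad \|\hat T^{k_g}-T^k\|_*\le4M\eta. \tag{S5}
$$

The vector $\min_kT_h^k(w_{h+1}^0)$ lies in $[0,H-h+1]^d$, so clipping cannot increase the distance to it. Together with Lemma 2, this gives

$$
\|w_h^0-\min_kT_h^k(w_{h+1}^0)\|_\infty\le3H\eta,\qquad\|w_h^0-w_h^\star\|_\infty\le3H^2\eta. \tag{S6}
$$

**Lemma S6 (Total variance).** *Along a fresh trajectory from source $k$, put*

$$
W_h=V_{w_h^0}(s_h),\qquad Y_h=\phi(s_h,a_h)^\top T_h^k(w_{h+1}^0),\qquad\varepsilon_h=r_h+W_{h+1}-Y_h,
$$

*with $W_{H+1}=0$. Then $\sum_h\mathbb E\varepsilon_h^2\le v$, where $v$ is defined in step 4 of Algorithm 1.*

*Proof.* The variable $Y_h$ is the conditional mean of $r_h+W_{h+1}\in[0,H]$. The sum is therefore always at most $H^3$.

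Suppose that there is one group. By (S5) and (S6), each coordinate of $T_h^k(w_{h+1}^0)-w_h^0$ is at most $15MH\eta\le1$. Thus $W_h+1-Y_h\ge0$, which implies $W_h^2-Y_h^2\le2H(W_h+1-Y_h)$. It follows that

$$
\mathbb E\varepsilon_h^2=\mathbb E(r_h+W_{h+1})^2-\mathbb EY_h^2\le2H+\mathbb E(W_{h+1}^2-W_h^2)+2H\,\mathbb E(W_h+1-Y_h).
$$

The middle term telescopes to a nonpositive number. Also,

$$
\sum_h\mathbb E(W_h+1-Y_h)=H+\mathbb EW_1-\sum_h\mathbb Er_h\le2H .
$$

The total is at most $6H^2$. ∎

**The batches satisfy Definition 1.** Let $n_B=\lfloor n/(2B)\rfloor\ge n/(4B)$. Since $B\le CH\ell$, (S4) shows that all batch Gram matrices satisfy $\Lambda\succeq\kappa n_BI/2$ with probability at least $1-\xi/3$. For the analysis, replace a stage estimate by its true value whenever this inequality fails. The modified estimates $X_{k,b}$ are independent, and their stage-$h$ errors are

$$
\mathbf 1\{\Lambda\succeq\kappa n_BI/2\}\,\Lambda^{-1}\sum_\tau\phi_{h,\tau}\varepsilon_{h,\tau}.
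$$

Each error has mean zero given the histories of the batch up to $(s_h,a_h)$. The errors are therefore martingale differences in $h$. Given those histories, the terms indexed by $\tau$ are also independent. For $\|u\|_\infty\le1$, Lemma S6 now gives

$$
\operatorname{Var}\langle u,X_{k,b}\rangle\le d\Big(\frac2{\kappa n_B}\Big)^2\sum_{\tau,h}\mathbb E\varepsilon_{h,\tau}^2\le\frac{4dv}{\kappa^2n_B}\le B\sigma^2 .
$$

By Proposition 1, outside a further event of probability $\xi/3$, every group's support is estimated within

$$
\epsilon=C\sigma\mathcal E_m(dH)\le C\,\frac{H\mathcal E_M+H^{3/2}\mathcal E_{M-1}}{\sqrt n}.
$$

**The backward pass.** Let $y_h^g=\min_{k\in g}T_h^k(w_{h+1}^0)$. Pair every point of the true or estimated support with a nearest point of the other. There are at most $2M$ pairs. Each coordinate of $|\hat y^g-y^g|$ is bounded by the corresponding coordinate difference of one pair. Hence $\|\hat y^g-y^g\|_1\le2M\epsilon$.

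By (S5), for every $k\in g$, the correction in step 7 differs from $T_h^k(\hat w_{h+1})-T_h^k(w_{h+1}^0)$ by at most

$$
4M\eta\big(\|\hat w_{h+1}-w_{h+1}^0\|_\infty+1/n\big).
$$

Lemma 2 and (S6) give $\|\hat w_{h+1}-w_{h+1}^0\|_\infty\le E(\hat w)+3H^2\eta$. Take minima over $k\in g$ and then over the at most $M$ groups, and sum over $h$. This yields

$$
E(\hat w)\le2M^2\epsilon+4MH\eta\{E(\hat w)+3H^2\eta+1/n\}.
$$

Since $4MH\eta<1/2$, we obtain $E(\hat w)\lesssim\epsilon+H^3\ell/n$. Lemma 2 completes the proof. ∎

### S1.4 Proof of Theorem 4

**The instances.** There are two states, $\mathsf g$ and $\mathsf b$, and three actions. With $\mathbf e_i$ the standard basis of $\mathbb R^4$, the features are

$$
\phi(\mathsf g,1)=\mathbf e_1,\quad\phi(\mathsf g,2)=\mathbf e_2,\quad\phi(\mathsf g,3)=\tfrac12\mathbf e_1+\tfrac14(\mathbf e_3+\mathbf e_4),
$$

$$
\phi(\mathsf b,1)=\mathbf e_3,\quad\phi(\mathsf b,2)=\phi(\mathsf b,3)=\mathbf e_4 .
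$$

Rewards are deterministic, with $\theta_h^k=(1,1,0,0)^\top$. Logged trajectories start at a uniformly random state. Put $G=\lfloor H/2\rfloor$ and

$$
\mu_{h,1}^k(\mathsf b)=\frac1{2H}+\gamma z_{k,h},\qquad\mu_{h,2}^k(\mathsf b)=\frac1{2H}+\gamma t .
$$

Here $t>0$ is fixed, $z_k\in\mathbb R^G$ is unknown, and $z_{k,h}=0$ for $h>G$. We use two designs.

- **Design A.** All $K'=K$ sources are *free*, meaning that their $z_k$ may vary. They have $\mu_{h,3}^k=\mu_{h,4}^k=\delta_{\mathsf b}$. The behavior policy is uniform on $\{1,2\}$. Set $m=M$, $p=1/(2H)$ and $\gamma=\sqrt{p(1-p)/(2n)}$.
- **Design B.** There are $K'=K-L$ free sources, with $(\mu_{h,3}^k,\mu_{h,4}^k)=(\delta_{\mathsf b},\delta_{\mathsf g})$. The other sources have these two measures reversed and $z_k=0$. The behavior policy is uniform on $\{2,3\}$ at $\mathsf g$ and on $\{1,2\}$ at $\mathsf b$. Set $m=M-1$, $p=1/4+1/(4H)$ and $\gamma=2\sqrt{p(1-p)/(2n)}$.

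Call $z$ *valid* if the free $z_k$ take at most $m$ values, each at least $L$ times. Assumption 1 then holds. All choices below satisfy $|z_{k,h}|,t\le C\sqrt\ell$. By the condition on $n$, both displayed probabilities lie in $[0,1/H]$.

**Coverage.** In Design A, each $\mathbf e_i$ is observed at each stage with probability at least $1/(4e)$.

In Design B, both states have probability at least $1/8$ at each stage. Thus each of $\mathbf e_2,\mathbf e_3,\mathbf e_4$ and $f=\phi(\mathsf g,3)$ has probability at least $1/16$. Since $u_1=2f^\top u-(u_3+u_4)/2$, the Cauchy–Schwarz inequality gives

$$
\|u\|_2^2\le\tfrac{11}2\{(f^\top u)^2+u_2^2+u_3^2+u_4^2\}.
$$

Both designs therefore satisfy Assumption 2 with $\kappa=1/88$.

**The loss.** By (2), every policy has robust value zero at $\mathsf b$ in both designs. At $\mathsf g$, action 3 has half the robust $Q$-value of action 1, so replacing it by action 1 can only improve a policy.

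Let $\pi_h$ be the probability of action 2 at $\mathsf g$, and let $\bar z_h=\max_kz_{k,h}$. After the replacement, the robust recursion is that of an ordinary MDP with reward one at $\mathsf g$. The two actions have absorption probabilities $1/(2H)+\gamma\bar z_h$ and $1/(2H)+\gamma t$. Starting from $\mathsf g$, the process survives to each stage with probability at least $1/e$. Also, $V_{h+1}^\star(\mathsf g)\ge H/(2e)$ for $h\le G$. Summing the action gaps along the trajectory gives

$$
\operatorname{SubOpt}(\pi)\ge\frac{\gamma H}{2e^2}\,\mathcal L,\qquad
\mathcal L=\sum_{h\le G}\big\{\pi_h(t-\bar z_h)^++(1-\pi_h)(\bar z_h-t)^+\big\}. \tag{S7}
$$

Thus $\mathcal L\gtrsim\sqrt H\Delta$ implies suboptimality of order at least $H\Delta/\sqrt n$ in Design A and $H^{3/2}\Delta/\sqrt n$ in Design B. We prove such bounds for

$$
\Delta_1=\sqrt{H/L},\qquad\Delta_2=\sqrt{\log(1+\sqrt{HK}/L)},\qquad\Delta_3=\min\{1,K/L^2\}^{1/(4m-2)} .
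$$

We obtain $\Delta_1$ in Design B, and $\Delta_2,\Delta_3$ in either design whenever $m\ge2$. This suffices, because $\mathcal E_1=\Delta_1$ and $\mathcal E_m\lesssim\max_j\Delta_j$ for $m\ge2$.

**A simpler experiment.** The only logged transitions that depend on $z$ are those from $(\mathsf g,1)$ in Design A and from $(\mathsf g,3)$ in Design B. They enter $\mathsf b$ with probability $p+z_{k,h}\sqrt{p(1-p)/(2n)}$.

For each free $k$ and each $h\le G$, give the learner an independent Poisson$(2n)$ number of Bernoulli variables with this mean. These suffice to simulate the offline dataset unless some count is below $n$. That event has probability at most $KHe^{-n/4}\le0.01$.

Let $f_z$ be the likelihood ratio of one source in this experiment, relative to $z=0$. For a single Bernoulli observation, the expected product of two likelihood ratios is $1+z_hz'_h/(2n)$. Averaging over the Poisson counts gives

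$$
\mathbb E_0[f_zf_{z'}]=e^{\langle z,z'\rangle}. \tag{S8}
$$

**The bound with $\Delta_1$.** Use Design B with exactly $L$ free sources instead of $K-L$, and reveal the partition. Give all free sources $z_k=2t\omega$, where $\omega$ is uniform on $\{0,1\}^G$ and $t=c/\sqrt L$. Then $\mathcal L=t\sum_h|\pi_h-\omega_h|$.

By (S8), changing one coordinate of $\omega$ from $0$ to $1$ gives $\chi^2$ divergence $e^{4Lt^2}-1$. For small $c$, the total variation distance is at most $0.1$. Therefore $\mathbb E|\hat\pi_h-\omega_h|\ge0.45$ for every $h$.

Since $\mathcal L\le tG$, it follows that $\mathbb P(\mathcal L\ge tG/5)\ge0.25/0.8$. After subtracting the simulation error, this probability still exceeds $0.1$. This proves the bound with $\Delta_1$, and also the assertion about known partitions.

**A testing reduction.** Suppose that two priors on $z$ and a number $\beta>0$ have the following properties.

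1. The two marginal laws of the simpler experiment are within $0.1$ in total variation.
2. Under the first prior, with probability at least $0.99$, $z$ is valid and $\bar z_h\le t-\beta$ for all $h\le G$.
3. Under the second prior, with probability at least $0.49$, $z$ is valid and $\bar z_h\ge t+\beta$ for at least half of the stages $h\le G$.

Then every procedure has $\mathbb P(\mathcal L\ge\beta G/4)>0.1$ on some valid instance.

To see this, suppose otherwise and let $\bar\pi=G^{-1}\sum_{h\le G}\hat\pi_h$. In case 2 we have $\mathcal L\ge\beta G\bar\pi$, and in case 3 we have $\mathcal L\ge\beta G(1/2-\bar\pi)$. Allowing for the simulation error, $\bar\pi<1/4$ has probability at least $0.88$ under the first law. Similarly, $\bar\pi>1/4$ has probability at least $0.43$ under the second. This contradicts property 1.

Put $\alpha=400ML/K'$. The condition $K\ge CL$ makes $\alpha$ as small as needed. Suppose that the free sources draw their values independently from a law with at most $m$ atoms, each of mass at least $\alpha$. By Chebyshev's inequality, every atom is then drawn at least $L$ times with probability at least $0.99$.

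**The bound with $\Delta_2$.** The first prior is $z=0$. For the second, draw $\varsigma$ uniformly from $\{\pm1\}^G$, and set $z_k=y_k\varsigma\sqrt{\lambda/G}$ for each free source. The $y_k$ are independent, equal to $1$ with probability $\alpha$ and to $-\alpha/(1-\alpha)$ otherwise. Choose

$$
\lambda=\log(1+c\sqrt{GK}/L),\qquad t=\beta=\tfrac12\sqrt{\lambda/G}.
$$

Properties 2 and 3 hold, because at least half of the signs are positive with probability at least $1/2$.

We have $\mathbb Ey_k=0$ and $|\mathbb Ey_k^j|\le2\alpha$ for $j\ge2$. Let $S=\langle\varsigma,\varsigma'\rangle/G\in[-1,1]$, where $\varsigma'$ is an independent copy of $\varsigma$. By (S8) and $e^\lambda-1-\lambda\le(e^\lambda-1)^2$,

$$
1+\chi^2=\mathbb E\Big\{1+\sum_{j\ge2}\frac{(\mathbb Ey_1^j)^2(\lambda S)^j}{j!}\Big\}^{K'}
\le\mathbb E\exp\{4K'\alpha^2(e^\lambda-1)^2S^2\}\le\mathbb E\,e^{Cc^2GS^2}.
$$

The variable $\sqrt GS$ is a normalized sum of independent signs, so $\mathbb Ee^{sGS^2}\le(1-2s)^{-1/2}$ for $0\le s<1/2$. Property 1 follows for small $c$. Finally, $\beta G\asymp\sqrt H\Delta_2$.

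**The bound with $\Delta_3$.** We construct two $m$-point laws with matching moments, one of which has a rare large atom. For $R\ge4m$, take the nodes

$$
y_j=j/R\quad(0\le j\le2m-2),\qquad y_{2m-1}=1 .
$$

Let $c_j=1/\prod_{i\ne j}(y_j-y_i)$. These divided-difference coefficients alternate in sign and satisfy $\sum_jc_jy_j^i=0$ for $0\le i\le2m-2$. Normalize $|c_j|$ over even $j$ to obtain a law $\mathsf Q_0$, and over odd $j$ to obtain $\mathsf Q_1$. The two normalizing constants agree, so the laws have the same first $2m-2$ moments.

We have $|c_j|\asymp R^{2m-2}$ for $j\le2m-2$, and $|c_{2m-1}|\asymp1$. Hence $\mathsf Q_1(\{1\})\asymp R^{-(2m-2)}$, and every other mass is bounded below by a constant. Choose $R=(c/\alpha)^{1/(2m-2)}$ with $c$ small enough that $\mathsf Q_1(\{1\})\ge\alpha$. For small $\alpha$, we then have $R\ge4m$, and all masses are at least $\alpha$. Moments of order at least $2m-1$ differ by at most

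$$
\mathsf Q_1(\{1\})+(2m/R)^{2m-2}\le C\alpha .
$$

Under the two priors, the free sources independently draw $z_k=y\,\delta\mathbf 1/\sqrt G$ with $y\sim\mathsf Q_0$ or $y\sim\mathsf Q_1$, respectively. Here $\delta=c'\Delta_3\le1$. Take $t=3\delta/(4\sqrt G)$ and $\beta=\delta/(4\sqrt G)$. Since $\mathsf Q_0$ is supported on $[0,1/2]$, properties 2 and 3 hold.

Let $P_0$ and $P_1$ be the resulting laws of one source. The density of $P_0$ relative to the law at $z=0$ is at least $\mathsf Q_0(\{0\})\ge c$. By (S8),

$$
\chi^2(P_1\,\|\,P_0)\le C\sum_{i\ge2m-1}\frac{\alpha^2\delta^{2i}}{i!}\le C\alpha^2\delta^{4m-2}\le\frac{C(c')^{4m-2}}{K'} .
$$

The sources are independent, so property 1 holds for small $c'$. Since $\beta G\asymp\sqrt H\Delta_3$, the proof is complete. ∎

### S1.5 Proof of Corollary 5

The lower bounds follow from Theorem 4. Since $K/L^2\ge1/K$, we have $\mathcal E_M^2\gtrsim K^{-1/(2M-1)}$. The condition on $n$ thus gives $H^3\ell/n\lesssim H\mathcal E_M/\sqrt n$, and Theorem 3 gives the upper bound on $\mathfrak R$.

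If the partition is known, merge each cluster into one source with $nL$ trajectories. The robust objective and Assumption 2 are preserved. Apply Theorem 3 with at most $M$ sources and minimum cluster size one. Both $\mathcal E$ terms are then $O(\sqrt H)$. The remainder is negligible because $nL\gtrsim H^2\ell^2$. Hence $\mathfrak R^{\rm lab}\lesssim H^2/\sqrt{nL}$. ∎

### S1.6 Proof of Corollary 6

For (a), put $a=H/\{L\log(eK/L)\}$. By (3), $(\mathfrak R/\mathfrak R^{\rm lab})^2\lesssim1+1/a$. Conversely, if $a\le1$ and $M\ge3$, concavity gives

$$
\mathcal E_{M-1}^2\ge\log\big(1+\sqrt{aK/L}\big)\ge\sqrt a\,\log\big(1+\sqrt{K/L}\big).
$$

Therefore $(\mathfrak R/\mathfrak R^{\rm lab})^2\gtrsim L\mathcal E_{M-1}^2/H\gtrsim a^{-1/2}$.

For (b) and (c), the condition $L\asymp K$ gives, for $m\ge2$,

$$
\mathcal E_m\asymp(H/K)^{1/2}+(H/K)^{1/4}+K^{-1/(4m-2)} .
$$

Substitute this into (1). When $M=2$, the term $H^{5/4}K^{-1/4}$ can be dropped, because it equals $(HK^{-1/6})^{3/4}(H^2K^{-1/2})^{1/4}$.

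For (d), let $\rho=K/L^2$. If $\rho\le1$, every term in $\mathcal E_M^2+\mathcal E_{M-1}^2$ is $O(\rho^{1/(2M-1)})$, and this order is attained. If $\rho>1$, the sum is of order $\log(1+\rho)$. Both cases agree with the stated formula. ∎
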